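# Inertial corrected primal-dual proximal splitting beyond convexity: a sharp threshold from Hardy's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much convexity is needed by Valkonen's inertial corrected primal-dual proximal splitting (IC-PDPS) and by the ODE that Luo derived for it. In the problem $\min_x G(x)+F(Kx)$, we let $G$ have negative curvature up to $\kappa$ times a quadratic lower bound on the curvature of $F\circ K$. The algorithm keeps its parameters for convex problems, which involve only $\|K\|$. In Hilbert spaces and without smoothness, the last iterate converges in value at the rate $O(1/N)$ if $\kappa\le 1/4$, and at the rate $O(N^{-2(1-\sqrt\kappa)})$ if $1/4<\kappa<1$. The threshold and the exponent are exact, and both come from Hardy's inequality. A single modified momentum rule gives $O(\ln N/N)$ for all $\kappa<1$. For arbitrary $\kappa$, where the objective may be nonconvex, the cluster points of bounded runs in finite dimensions are stationary. In contrast, the Chambolle–Pock method with its usual step size rule can diverge for every $\kappa>0$.

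## 1 Introduction

Given real Hilbert spaces $X,Y$ and a bounded linear map $K:X\to Y$, consider
$$
\min_{x\in X}\ \mathcal P(x):=G(x)+F(Kx),
$$
where $G$ and $F$ are proper and lower semicontinuous. The Lagrangian and the optimality operator are
$$
\mathcal L(x,y)=G(x)+\langle Kx,y\rangle-F^*(y),\qquad
H(x,y)=\begin{pmatrix}\partial G(x)+K^*y\\ \partial F^*(y)-Kx\end{pmatrix}.
$$
We keep $F$ convex and measure the nonconvexity of $G$ by a number $\kappa\ge0$.

**Assumption $(A_\kappa)$.** There is a bounded self-adjoint operator $Q\ge0$ on $Y$ such that, with $\|v\|_Q^2=\langle Qv,v\rangle$, the functions
$$
F_0:=F-\tfrac12\|\cdot\|_Q^2\qquad\text{and}\qquad G_0:=G+\tfrac\kappa2\|K\cdot\|_Q^2
$$
are convex.

The convex setting is $\kappa=0$. For $0<\kappa\le1$ the objective $\mathcal P$ is convex, but $H$ need not be monotone. For $\kappa>1$ the objective may be nonconvex.

If $F$ is $c$-strongly convex and $G+\frac\ell2\|K\cdot\|^2$ is convex, one can take $\kappa=\ell/c$. A singular $Q$ arises for $\frac12\|Ax-b\|^2+\|Dx\|_1+G(x)$, with $K=(A,D)$ and $Q=\operatorname{diag}(I,0)$. There the assumption says that $G+\frac\kappa2\|A\cdot\|^2$ is convex, as in convexity-preserving nonconvex regularization [15].

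### 1.1 Literature review

Valkonen [17] obtained IC-PDPS by adding inertia and a corrector to the Chambolle–Pock (CP) method [5]. On convex problems it has the nonergodic rate $O(1/N)$, which is the optimal worst-case order [14]. Luo [11] identified its continuous model, in which the corrector appears as a velocity correction. Related dynamics are studied in [1, 9, 10]. All these works assume that both functions are convex.

Sums of a weakly and a strongly convex function have been treated by PDHG [12], adaptive Douglas–Rachford splitting [6] and adaptive ADMM [3]. In each case the parameters are tied to the convexity moduli.

The closest work is that of Evens, Latafat and Patrinos [7]. Their Theorem 1.3(ii) covers $(A_\kappa)$ in finite dimensions with $Q=cI$ and $\kappa<1$. It shows that the cluster points of relaxed CP are solutions when the step sizes and relaxation parameters lie in ranges that depend on the moduli. They also give examples showing that their ranges are tight. Alternatively, a known $Q$ can be moved from one function to the other, but this changes the proximal maps.

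For nonconvex $\mathcal P$, the CP results of [16, 18] assume that $F^*$ is strongly convex. Atenas and Solodov [2] prove stationarity of cluster points for a very general PDHG variant with vanishing primal and growing dual steps, by viewing it as a subgradient method.

### 1.2 Motivation

With both convexity constants set to zero, the rescaled IC-PDPS ODE of [11] is
$$
\begin{aligned}
x'&=\zeta-x, &\qquad \phi\,\zeta'&=-\theta\,[\nabla G(x)+K^*\eta],\\
y'&=\eta-y, & \psi\,\eta'&=-\theta\,[\nabla F^*(y)-K\zeta],
\end{aligned}\tag{1.1}
$$
where $\phi,\psi>0$ are constants and $\theta'=\theta>0$. The velocity correction consists in coupling the equations through $\zeta=x+x'$ and $\eta=y+y'$ instead of $x$ and $y$. Its role is left open in [11, Section 6].

Take $K=I$ and formally discard the small factors $\phi/\theta$ and $\psi/\theta$. What remains is
$$
x'=\nabla F^*(y)-x,\qquad y'=-\nabla G(x)-y,
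$$
the Hamiltonian descent flow of O'Donoghue and Maddison [13]. For $F(v)=v^2/2$ and $G(x)=-\kappa x^2/2$, its eigenvalues are $-1\pm\sqrt\kappa$. Its stability is therefore decided by the curvature of $G+F$ alone. This suggests a question:

*Does the velocity correction let IC-PDPS exploit the convexity of $\mathcal P$ when $G$ is nonconvex, with no change of parameters? If so, how much nonconvexity does the rate $O(1/N)$ tolerate?*

The calculation above is only a heuristic, and there are two obstacles to a proof.

- *Sign.* The Lyapunov function of [11] need no longer be nonnegative or monotone.
- *Singular limit.* The discarded terms contain the highest derivatives, and they cannot be neglected on the kernels of $K$ and $K^*$.

### 1.3 Notation

We write $u=(x,y)$ and $z=(\zeta,\eta)$. In one-step computations we omit the index $i$, mark the index $i+1$ by a plus sign, and put $\Delta a=a^+-a$. The letter $C$ denotes constants independent of $i$.

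The symbol $\partial G$ is the Fréchet subdifferential. Under $(A_\kappa)$, the inclusion $g\in\partial G(x)$ is equivalent to
$$
G(\tilde x)\ge G(x)+\langle g,\tilde x-x\rangle-\tfrac\kappa2\|K(\tilde x-x)\|_Q^2\qquad\forall\,\tilde x\in X.\tag{1.2}
$$

### 1.4 Main contribution

#### 1.4.1 Exact rates for $\kappa<1$

Let $\lambda_i$ be the inertial parameters and $\beta_i=\lambda_{i+1}^{-1}-\lambda_i^{-1}$. Theorems 4.1 and 4.2 give the following last-iterate rates for function values.

| Momentum rule | Range of $\kappa$ | Rate |
|---|---|---|
| $\beta_i=1$, as in [11] | $\kappa\le1/4$ | $O(1/N)$ |
| | $1/4<\kappa<1$ | $O(N^{-2(1-\sqrt\kappa)})$, attained |
| $\beta_i=\beta\in(0,1]$, as in [17] | $\kappa\le(1-\beta/2)^2$ | $O(1/N)$ |
| | $(1-\beta/2)^2<\kappa<1$ | $O(N^{-2(1-\sqrt\kappa)/\beta})$, attained |
| $\beta_i=1/\ln(i+3)$ | every $\kappa<1$ | $O(\ln N/N)$ |

No smoothness, rank condition or boundedness of the iterates is assumed. Compared with [7], the step size restrictions involving the moduli disappear, and we obtain rates for the objective at the last iterate. To our knowledge, no such rate was known under $(A_\kappa)$ for a splitting method whose parameters are independent of $Q$ and $\kappa$.

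#### 1.4.2 Stationarity for arbitrary $\kappa$

We also find a second Lyapunov function, which does not refer to a solution. It shows that bounded runs of the same algorithm have stationary cluster points for every $\kappa$ (Theorem 5.1). If $K$ is surjective, $G$ is Lipschitz and $\mathcal P$ is coercive, no boundedness assumption is needed.

### 1.5 Organization

Section 2 states the algorithm and its basic identities. Section 3 explains the threshold on the ODE, and Section 4 gives the discrete rates and their sharpness. Section 5 treats arbitrary $\kappa$, and Section 6 lists what remains open. Two proofs are placed in the appendices.

## 2 The Algorithm and Its Basic Identities

### 2.1 IC-PDPS with its convex parameters

Throughout, $\tau,\sigma>0$, $\lambda_0\in(0,1]$, $\lambda_{i+1}^{-1}=\lambda_i^{-1}+\beta_i$, and
$$
\tau\sigma\|K\|^2\le1,\qquad 1\ge\beta_0\ge\beta_1\ge\dots>0,\qquad \sum_i\lambda_i^{3/2}<\infty.\tag{2.1}
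$$

**Algorithm 1 (IC-PDPS).** From arbitrary $u^0,z^0\in X\times Y$, compute
$$
\begin{aligned}
x^{i+1}&\in\operatorname{prox}_{\lambda_i\tau G}\big(x^i+\lambda_i(\zeta^i-x^i)-\lambda_i\tau K^*\eta^i\big),\\
\zeta^{i+1}&=x^i+\lambda_i^{-1}(x^{i+1}-x^i),\\
y^{i+1}&=\operatorname{prox}_{\lambda_{i+1}\sigma F^*}\big(y^i+\lambda_{i+1}(\eta^i-y^i)+\lambda_{i+1}\sigma K(2\zeta^{i+1}-\zeta^i)\big),\\
\eta^{i+1}&=y^i+\lambda_{i+1}^{-1}(y^{i+1}-y^i).
\end{aligned}
$$

For $\beta_i\equiv1$ this is Algorithm 1 of [11] with $\gamma_G=\rho_{F^*}=0$ and intrinsic step size $\alpha=\sqrt{\tau\sigma}$. The choice $\beta_i\equiv1-\epsilon$ is the rule of [17, Lemma 3.5(iii)].

The primal subproblem is strongly convex once $\lambda_i\tau\kappa\|K^*QK\|<1$, which holds for all large $i$. Before that, any minimizer may be chosen. An early step without a minimizer can be skipped, because $u^0$, $z^0$ and $\lambda_0$ are arbitrary. We therefore assume that all iterates exist.

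### 2.2 Finite difference form

Let
$$
M=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix},\qquad (\chi^i,\xi^i):=Mz^i .
$$
For any $z$, with $(\chi,\xi)=Mz$, condition (2.1) gives
$$
\|z\|_M^2=\sigma\|\xi\|^2+\tau^{-1}\|\zeta\|^2-\sigma\|K\zeta\|^2\ge\sigma\|\xi\|^2.\tag{2.2}
$$
The optimality conditions of the proximal steps provide $g^{i+1}\in\partial G(x^{i+1})$ and $v^{i+1}\in\partial F^*(y^{i+1})$ such that
$$
M\Delta z=-\big(g^++K^*\eta^+,\ v^+-K\zeta^+\big).\tag{2.3}
$$
Since $Kx^i$ need not belong to $\operatorname{dom}F$, we also track the points
$$
w^1=v^1,\qquad w^{i+1}=(1-\lambda_i)w^i+\lambda_iv^{i+1}\in\operatorname{dom}F.
$$
For $i\ge1$ put $\delta_i=\lambda_i/(1-\lambda_i)$. Then $a_i:=\delta_i/\delta_{i+1}=1+\beta_i\delta_i$ is nonincreasing, and
$$
\Delta x=\delta_i(\zeta^+-x^+),\qquad \Delta y=\delta_{i+1}(\eta^+-y^+),\qquad \Delta w=\delta_i(v^+-w^+).\tag{2.4}
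$$

The next lemma says that $Kx^i$ is an average of the $v^j$, up to a small term. Identities of this kind are used for feasibility estimates in the convex theory, for example in [10].

**Lemma 2.1.** *Let $e^i=\delta_i\xi^i$ and $m^i=Kx^i-e^i$. For $i\ge1$,*
$$
\Delta e=\delta_i(\Delta\xi-\beta_ie^+),\qquad \Delta m=\delta_i\big(v^+-m^+-(1-\beta_i)e^+\big).\tag{2.5}
$$
*Consequently $r^i:=m^i-w^i$ satisfies*
$$
(1+\delta_i)r^{i+1}=r^i-\delta_i(1-\beta_i)e^{i+1}.\tag{2.6}
$$

*Proof.* The first identity follows from $\delta_i-\delta_{i+1}=\beta_i\delta_i\delta_{i+1}$. Subtract it from $K\Delta x=\delta_i(K\zeta^+-Kx^+)$ and use $\Delta\xi=K\zeta^+-v^+$ to get the second. Subtracting the last identity of (2.4) gives (2.6). ∎

### 2.3 Three inequalities

In this subsection and in Sections 3 and 4, we assume $(A_\kappa)$ with $\kappa<1$ and fix $\hat u=(\hat x,\hat y)\in H^{-1}(0)$. Set
$$
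\nu=\max\{1/2,\sqrt\kappa\},\qquad p=2(1-\nu)=\min\{1,\,2(1-\sqrt\kappa)\}.
$$
Since $(A_\kappa)$ implies $(A_{\nu^2})$, we may take $\kappa=\nu^2$ in the proofs.

We also normalize the problem. Replace $G$ and $F$ by
$$
G(\hat x+\cdot)-G(\hat x)+\langle\hat y,K\cdot\rangle,\qquad F(K\hat x+\cdot)-F(K\hat x)-\langle\hat y,\cdot\rangle,
$$
subtract $\hat u$ from $u$ and $z$, and subtract $K\hat x$ from $v$ and $w$. This preserves $(A_\kappa)$, the ODE (1.1) and Algorithm 1. The quantities $\xi,e,m$ are then formed from the shifted variables.

After normalization, $\hat u=0$, and $G_0,F_0,F^*$ are nonnegative and vanish at the origin. In particular, $\hat x$ minimizes $\mathcal P$. The Lagrangian gap becomes $G(x)+F^*(y)$.

**Lemma 2.2.** *In the normalized problem, let $g\in\partial G(x)$, $v\in\partial F^*(y)$ and $Kx=m+e$. Then*
$$
\langle g,x\rangle\ge pG(x)-\nu^3\|Kx\|_Q^2,\tag{2.7}
$$
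$$
\langle v,y\rangle\ge pF^*(y)+F_0(v)+\nu\|v\|_Q^2,\tag{2.8}
$$
$$
G(x)+\nu^2\|m\|_Q^2\ge G_0(x)+\tfrac1{16}\|m\|_Q^2-\tfrac32\|e\|_Q^2.\tag{2.9}
$$

*Proof.* By (1.2) with $\tilde x=0$, we have $\langle g,x\rangle\ge G(x)-\frac{\nu^2}2\|Kx\|_Q^2$. Since $G_0\ge0$, we also have $(1-p)G(x)\ge-(1-p)\frac{\nu^2}2\|Kx\|_Q^2$. With $1-p/2=\nu$, these give (2.7).

Next, $y-Qv\in\partial F_0(v)$, so $\langle y-Qv,v\rangle\ge F_0(v)$. Fenchel's identity reads
$$
\langle v,y\rangle=F^*(y)+F_0(v)+\tfrac12\|v\|_Q^2 .
$$
It follows that $F^*(y)\ge\frac12\|v\|_Q^2$. Applying this bound to $(1-p)F^*(y)$ in the same identity gives (2.8).

Finally, (2.9) follows from $\frac12\|m+e\|_Q^2\le\frac34\|m\|_Q^2+\frac32\|e\|_Q^2$ and $\frac14\le\nu^2\le1$. ∎

## 3 The Continuous Model

In this section $G$ and $F^*$ are continuously differentiable, and $(u,z)$ solves (1.1) on $[0,\infty)$. In normalized variables, let
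$$
v=\nabla F^*(y),\qquad e=\frac{\psi}{\theta}\eta,\qquad m=Kx-e,\qquad T=\frac{\phi\|\zeta\|^2+\psi\|\eta\|^2}{2\theta}.
$$
Differentiating along (1.1) gives
$$
m'=v-m,\qquad \big(G(x)+F^*(y)+T\big)'=-T-\langle\nabla G(x),x\rangle-\langle v,y\rangle.\tag{3.1}
$$

### 3.1 The origin of the threshold

The Lyapunov function of [11] is $\mathcal E=\theta\,(G(x)+F^*(y)+T)$. By (3.1), (1.2) and Fenchel's identity,
$$
\frac{d\mathcal E}{d\theta}\le\frac12\big(\kappa\|Kx\|_Q^2-\|v\|_Q^2\big).
$$
The right side has no fixed sign. However, the first identity in (3.1) says that $d(\theta m)/d\theta=v$. Thus the velocity correction makes $Kx$ essentially the Cesàro mean of $v$.

For $m(\theta)=\theta^{-1}\int_0^\theta v$ and $p<2$, Hardy's inequality [8, Theorems 327 and 330] states that
$$
\int_0^\infty\|m\|_Q^2\,\theta^{p-1}d\theta\le(1-p/2)^{-2}\int_0^\infty\|v\|_Q^2\,\theta^{p-1}d\theta .
$$
For $p=1$ the constant is $4$, which suggests the threshold $\kappa=1/4$. For $p<1$ it suggests the condition $\sqrt\kappa\le1-p/2$.

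Our proofs do not invoke the inequality. They incorporate its classical proof by completing a square, through the term $\nu^2\|m\|_Q^2$ in the Lyapunov function.

### 3.2 Lyapunov analysis

**Theorem 3.1.** *Along (1.1),*
$$
|\mathcal L(x(t),\hat y)-\mathcal L(\hat x,y(t))|+\|K(x(t)-\hat x)\|_Q^2=O(\theta(t)^{-p}).
$$

*Proof.* Let $V=G(x)+F^*(y)+\nu^2\|m\|_Q^2+T$. By (3.1),
$$
(\|m\|_Q^2)'+p\|m\|_Q^2=2\langle m,v\rangle_Q-2\nu\|m\|_Q^2 .
$$
Combining this with (3.1), (2.7) and (2.8), we obtain
$$
V'+pV\le-\nu\|v-\nu m\|_Q^2+\nu^3\big(\|m+e\|_Q^2-\|m\|_Q^2\big).
$$
Put $\varepsilon^2=\|Q\|\psi/\theta$, so that $\|e\|_Q^2\le2\varepsilon^2T$. Once $\varepsilon\le1/5$, inequality (2.9) gives
$$
V\ge G_0(x)+F^*(y)+\tfrac1{16}\|m\|_Q^2+\tfrac12T .
$$
Hence $\|m\|_Q\le4\sqrt V$ and $\|e\|_Q\le2\varepsilon\sqrt V$, and so $V'+pV\le20\varepsilon V$. Since $\varepsilon$ is integrable in $t$, Gronwall's inequality yields $V=O(\theta^{-p})$. The lower bound on $V$ now proves the claim. ∎

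## 4 Convergence Rates of IC-PDPS

### 4.1 Lyapunov analysis

**Theorem 4.1.** *Assume (2.1), $(A_\kappa)$ with $\kappa<1$, and $\hat u\in H^{-1}(0)$. Let $q\in(0,1]$ satisfy $q\beta_i\le2(1-\sqrt\kappa)$ for all large $i$. Then every run of Algorithm 1 satisfies*
$$
|\mathcal L(x^N,\hat y)-\mathcal L(\hat x,y^N)|+\|K(x^N-\hat x)\|_Q^2=O(\lambda_N^q),\tag{4.1}
$$
$$
|G(x^N)+F(w^N)-\min\mathcal P|=O(\lambda_N^q),\qquad \|Kx^N-w^N\|=O\big(\lambda_N^{(1+q)/2}\big).\tag{4.2}
$$
*Moreover, $\mathcal P(x^N)-\min\mathcal P=O(\lambda_N^q)$ if $F_0$ is Lipschitz, or if $Q\ge cI$ for some $c>0$ and $F$ is continuous at $K\hat x$.*

*Proof.* We work in the normalized problem. Define $V_i=R_i+T_i$, where
$$
R_i=G(x^i)+a_iF^*(y^i)+F_0(w^i)+\nu^2\|m^i\|_Q^2,\qquad T_i=\frac{\delta_i}2\|z^i\|_M^2 .
$$
Put $\varepsilon_i^2=\delta_i(1+\|Q\|/\sigma)$. Fix $n\ge1$ such that $\varepsilon_i\le1/5$ and $q\beta_i\le p$ for all $i\ge n$. From now on $i\ge n$.

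*Step 1: positivity.* By (2.2), $\|e^i\|_Q^2\le2\varepsilon_i^2T_i$. Hence (2.9) gives
$$
V_i\ge G_0(x^i)+F^*(y^i)+F_0(w^i)+\tfrac1{16}\|m^i\|_Q^2+\tfrac12T_i .\tag{4.3}
$$
Using (2.9) once more for the last bound, we obtain
$$
\|m^i\|_Q\le4\sqrt{V_i},\qquad\|e^i\|_Q\le2\varepsilon_i\sqrt{V_i},\qquad R_i\ge-6\varepsilon_i^2V_i.\tag{4.4}
$$

*Step 2: one iteration.* Write $\delta=\delta_i$. Taking the inner product of (2.3) with $\delta z^+$ and applying (2.2) to $\Delta z$ gives
$$
(1+\beta_i\delta)T_{i+1}-T_i+\frac{\delta\sigma}2\|\Delta\xi\|^2+\delta\langle g^+,\zeta^+\rangle+\delta\langle v^+,\eta^+\rangle\le0.\tag{4.5}
$$
Since $\delta\zeta^+=\delta x^++\Delta x$, inequalities (1.2) and (2.7) imply
$$
\delta\langle g^+,\zeta^+\rangle\ge(1+p\delta)G(x^+)-G(x)-\delta\nu^3\|Kx^+\|_Q^2-\frac{\nu^2}2\|K\Delta x\|_Q^2.\tag{4.6}
$$
For the dual term we use $\delta\eta^+=\delta y^++a_i\Delta y$, inequality (2.8), and
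$$
\langle v^+,\Delta y\rangle\ge F^*(y^+)-F^*(y),\qquad \delta F_0(v^+)\ge(1+\delta)F_0(w^+)-F_0(w).
$$
Because $a_i+p\delta\ge(1+p\delta)a_{i+1}-\delta^2$ and $p\le1$, this yields
$$
\begin{aligned}
\delta\langle v^+,\eta^+\rangle\ge{}&(1+p\delta)\big[a_{i+1}F^*(y^+)+F_0(w^+)\big]-\big[a_iF^*(y)+F_0(w)\big]\\
&+\delta\nu\|v^+\|_Q^2-\delta^2F^*(y^+).
\end{aligned}\tag{4.7}
$$
Finally, (2.5) gives the identity
$$
\begin{aligned}
(1+p\delta)\|m^+\|_Q^2-\|m\|_Q^2={}&2\delta\langle m^+,v^+\rangle_Q-2\nu\delta\|m^+\|_Q^2\\
&-2\delta(1-\beta_i)\langle m^+,e^+\rangle_Q-\|\Delta m\|_Q^2 .
\end{aligned}\tag{4.8}
$$
Insert (4.6) and (4.7) into (4.5), and add $\nu^2$ times (4.8). The result is
$$
(1+p\delta)R_{i+1}+(1+\beta_i\delta)T_{i+1}-V_i\le-\delta\nu\|v^+-\nu m^+\|_Q^2+\mathbb I_1+\mathbb I_2,\tag{4.9}
$$
where
$$
\begin{aligned}
\mathbb I_1&=2\delta\nu^2(\nu-1+\beta_i)\langle m^+,e^+\rangle_Q+\delta\nu^3\|e^+\|_Q^2+\delta^2F^*(y^+),\\
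\mathbb I_2&=\nu^2\big(\tfrac12\|\Delta m+\Delta e\|_Q^2-\|\Delta m\|_Q^2\big)-\tfrac{\delta\sigma}2\|\Delta\xi\|^2 .
\end{aligned}
$$

*Step 3: the remainders.* By (4.3), (4.4) and $\delta\le\varepsilon_i^2$,
$$
\mathbb I_1\le\delta(16\varepsilon_i+5\varepsilon_i^2)V_{i+1}.
$$
By (2.5) and $\delta\|Q\|\le\sigma/25$,
$$
\mathbb I_2\le\|\Delta e\|_Q^2-\frac{\delta\sigma}2\|\Delta\xi\|^2
\le\Big(2\delta^2\|Q\|-\frac{\delta\sigma}2\Big)\|\Delta\xi\|^2+2\delta^2\|e^+\|_Q^2\le\delta\varepsilon_i^2V_{i+1}.
$$
On the left of (4.9), replace both $p$ and $\beta_i$ by $q\beta_i$, which is at most either of them. By (4.4), this costs at most $6\delta\varepsilon_i^2V_{i+1}$. Therefore
$$
(1+q\beta_i\delta_i)V_{i+1}\le V_i+20\varepsilon_i\delta_iV_{i+1}.
$$
Since $1+q\beta_i\delta_i\ge(1+\beta_i\delta_i)^q=(\delta_i/\delta_{i+1})^q$ and $20\varepsilon_i\delta_i\le1/2$, we conclude that
$$
V_N\le\exp\Big(40\sum_{i\ge n}\varepsilon_i\delta_i\Big)\Big(\frac{\delta_N}{\delta_n}\Big)^qV_n\qquad(N\ge n).\tag{4.10}
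$$
The series converges by (2.1). Together with (4.3) and (4.4), this proves (4.1).

*Step 4: function values.* Let $s=(1+q)/2\le1$. By (2.2), $\|e^i\|^2\le2\delta_iT_i/\sigma=O(\delta_i^{2s})$. Choose $C$ so that $\|e^i\|\le C\delta_i^s$ for all $i\ge n$ and $\|r^n\|\le C\delta_n^s$. If $\|r^i\|\le C\delta_i^s$, then (2.6) gives
$$
(1+\delta_i)\|r^{i+1}\|\le C\delta_{i+1}^s\big[(1+\beta_i\delta_i)^s+(1-\beta_i)\delta_i\big]\le C\delta_{i+1}^s(1+\delta_i).
$$
By induction, $\|Kx^N-w^N\|=\|e^N+r^N\|=O(\delta_N^s)$.

By (4.3), the normalized values $|G(x^N)|$ and $F(w^N)$ are now $O(\delta_N^q)$. Undoing the normalization adds $\min\mathcal P-\langle\hat y,Kx^N-w^N\rangle$ to their sum. Since $s\ge q$, this proves (4.2).

Under either of the last two hypotheses, $F_0(Kx^N)\le F_0(w^N)+C\|Kx^N-w^N\|$ for large $N$. In the second case this holds because both points tend to $0$, near which $F_0$ is Lipschitz. The bound $\mathcal P(x)\le G_0(x)+F_0(Kx)+\frac12\|Kx\|_Q^2$ finishes the proof. ∎

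**Remark 4.1.** For $\beta_i\equiv\beta$ we have $\lambda_N\le1/(\beta N)$, and we can take $q=\min\{1,2(1-\sqrt\kappa)/\beta\}$. If $\beta_i\to0$, then $q=1$ is admissible for every $\kappa<1$, and $\lambda_N\le1/(N\beta_N)$. These facts give the upper bounds in Section 1.4. The factor $\ln N$ there can be replaced by one that tends to infinity arbitrarily slowly.

### 4.2 Sharpness

The next result shows that neither the threshold nor the exponent beyond it can be improved. It is proved in Appendix A.

**Theorem 4.2.** *Let $\tau,\sigma>0$, $\lambda_0<1$, $\beta_i\equiv\beta\in(0,1]$ and $(1-\beta/2)^2\le\kappa<1$. On $X=Y=\mathbb R$, take $K>0$ with $\tau K^2\max\{1,\sigma\}<1$, and*
$$
F(v)=\tfrac12v^2,\qquad G(x)=-\tfrac\kappa2(Kx)^2 .
$$
*For all initial states $(u^0,z^0)$ outside a hyperplane of $\mathbb R^4$,*
$$
\mathcal P(x^N)-\min\mathcal P=\Theta\big(N^{-2(1-\sqrt\kappa)/\beta}\big).
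$$

**Remark 4.2.** Setting $\lambda_i\equiv1$ in Algorithm 1 gives CP, for which there is no positive threshold. Take any $\kappa>0$, $K=1$, $\tau\sigma<1$, $F(v)=cv^2/2$ and $G(x)=-\kappa cx^2/2$. If $\tau\kappa c<1$, the proximal steps are well defined, and the CP iteration matrix has determinant
$$
\frac{1-\tau\sigma}{(1-\tau\kappa c)(1+\sigma/c)} .
$$
This exceeds $1$ when $\tau\kappa c$ is close to $1$, and then almost every run diverges. With the same $\tau$ and $\sigma$, IC-PDPS has the rate $O(1/N)$ on this problem if $\kappa\le1/4$.

## 5 The Nonconvex Case

In this section $X$ and $Y$ are finite-dimensional and $\beta_i\equiv1$, as in [11]. Then $t_i:=\lambda_i^{-1}=t_0+i$, $\delta_{i+1}=\lambda_i$ and $\delta_i\le1/i$. No normalization is made.

**Theorem 5.1.** *Assume $\tau\sigma\|K\|^2\le1$, $(A_\kappa)$ for some $\kappa\ge0$, and one of the following:*

1. *$\{x^i\}$ and $\{\eta^i\}$ are bounded;*
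2. *$K$ is surjective, $G$ is real-valued and $\{x^i\}$ is bounded;*
3. *$K$ is surjective, $G$ is Lipschitz and $\mathcal P$ is coercive.*

*Then $\{u^i\}$ is bounded, $x^{i+1}-x^i\to0$ and $Kx^i-w^i\to0$. Every cluster point $(\bar x,\bar y)$ of $\{u^i\}$ belongs to $H^{-1}(0)$, and $G(x^i)+F(w^i)\to\mathcal P(\bar x)$.*

### 5.1 A second Lyapunov function

In all three cases,
$$
\|\eta^+\|\le C(1+\|M\Delta z\|).\tag{5.1}
$$
This is trivial in case 1. In cases 2 and 3 it follows from (2.3), because $\{g^i\}$ is bounded and $K^*$ is injective.

Let $b^i=Kx^i-w^i$ and $k^i=(\zeta^i-x^i,\eta^i)$. Define
$$
\begin{aligned}
D_i&=F(w^i)+F^*(y^i)-\langle w^i,y^i\rangle\ge0,\qquad S_i=\frac{\delta_i}2\|k^i\|_M^2+\frac{\delta_i}{16\tau}\|x^i\|^2,\\
W_i&=G(x^i)+F(w^i)+D_i+S_i,\\
J_{i+1}&=\langle w^{i+1}-w^i,y^{i+1}\rangle-F(w^{i+1})+F(w^i).
\end{aligned}
$$
The following estimates are proved in Appendix B.

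**Lemma 5.1.** *Under the hypotheses of Theorem 5.1, there are $C,c_0>0$ such that for all large $i$,*
$$
\|b^i\|\le C\sqrt{\delta_i}\,(1+S_i),\qquad J_{i+1}\ge\delta_iD_{i+1}\ge\frac{\|\Delta w\|_Q^2}{2\delta_i},\tag{5.2}
$$
$$
W_{i+1}-W_i+J_{i+1}+c_0\big(\delta_iS_{i+1}+\delta_i\|M\Delta z\|^2+\|\Delta x\|^2\big)\le C\delta_i^2 .\tag{5.3}
$$

### 5.2 Proof of Theorem 5.1

*Step 1: boundedness.* By (5.3), $W_i$ is bounded above. We claim that
$$
G(x^i)+F(w^i)\ge-C(1+\|b^i\|).
$$
In cases 1 and 2 this holds because $G$ is bounded below on bounded sets and $F$ has an affine minorant. In case 3, let $K^\dagger$ be a linear right inverse of $K$. The claim then follows from
$$
G(x^i)+F(w^i)\ge\mathcal P(x^i-K^\dagger b^i)-C\|b^i\|.\tag{5.4}
$$
The claim and (5.2) show that $S_i$ is bounded, $b^i\to0$, and $W_i$ is bounded below. In case 3, (5.4) and coercivity show that $x^i$ is bounded. Hence $w^i$, $G(x^i)$ and $F(w^i)$ are bounded in all cases.

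By (5.3), $W_i$ has a limit $W_\infty$, and the nonnegative terms on the left of (5.3) are summable. In particular, $\Delta x\to0$.

*Step 2: Cesàro means.* Write $\operatorname{av}_N[f_i]=\frac1N\sum_{i=1}^{N-1}f_i$. Kronecker's lemma and (5.2) give
$$
\operatorname{av}_N\big[D_i+S_i+t_{i+1}J_{i+1}+\|M\Delta z\|^2\big]\to0 .\tag{5.5}
$$
Thus $\operatorname{av}_N\|\eta^{i+1}\|^2$ is bounded, by (5.1). Since $\eta^{i+1}=t_{i+1}y^{i+1}-t_iy^i$, the sequence $y^N$ is bounded and
$$
\operatorname{av}_N[\eta^{i+1}]=y^N+o(1).
$$
The same formula for $\eta^{i+1}$ gives the identity
$$
\langle\eta^+,w\rangle-F(w)=\Delta\big[t\,(\langle y,w\rangle-F(w))\big]-t_{i+1}J_{i+1}.
$$
By (5.5), $\operatorname{av}_N[G(x^{i+1})+F(w^i)]\to W_\infty$. Summing the last identity therefore yields
$$
\operatorname{av}_N\big[G(x^{i+1})+\langle\eta^{i+1},w^i\rangle\big]=W_\infty+\langle y^N,w^N\rangle-F(w^N)+o(1).\tag{5.6}
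$$
By (5.2) and the Cauchy–Schwarz inequality, for large $i$ and $N>i$,
$$
\|w^i-w^N\|_Q^2\le2\big(1+\ln(N/i)\big)\sum_{j>i}J_j .
$$
For each fixed $c\in(0,1)$, this tends to zero uniformly over $cN\le i<N$. Since $w^i$ is bounded, $\operatorname{av}_N\|w^i-w^N\|_Q^2\to0$.

*Step 3: stationarity.* Fix $x\in\operatorname{dom}G$ and average the inequality
$$
G(x)\ge G(x^{i+1})+\langle g^{i+1},x-x^{i+1}\rangle-\tfrac\kappa2\|K(x-x^{i+1})\|_Q^2 .
$$
By (2.3) and (5.5), replacing $g^{i+1}$ by $-K^*\eta^{i+1}$ changes the average by $o(1)$. The same is true of replacing $Kx^{i+1}$ by $w^i$, because $Kx^{i+1}-w^i\to0$. Using Step 2 and $W_\infty=W_N+o(1)$, we arrive at
$$
G(x)+\langle y^N,Kx-w^N\rangle+\tfrac\kappa2\|Kx-w^N\|_Q^2\ge G(x^N)+D_N+S_N+o(1).\tag{5.7}
$$
Let $u^N\to(\bar x,\bar y)$ along a subsequence. Then $w^N\to K\bar x$ and $G(\bar x)\le\liminf G(x^N)<\infty$. Passing to the limit in (5.7) gives $-K^*\bar y\in\partial G(\bar x)$, by (1.2).

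The choice $x=\bar x$ in (5.7) shows that $G(x^N)\to G(\bar x)$ and $D_N+S_N\to0$ along the subsequence. Lower semicontinuity and the Fenchel–Young inequality then give $K\bar x\in\partial F^*(\bar y)$ and $F(w^N)\to F(K\bar x)$. Hence $(\bar x,\bar y)\in H^{-1}(0)$ and $W_\infty=\mathcal P(\bar x)$.

The convergent subsequence was arbitrary, so $D_N+S_N\to0$ along the whole sequence. Therefore $G(x^N)+F(w^N)\to W_\infty$. ∎

## 6 Concluding Remarks

The velocity correction turns $Kx$ into an average of the dual subgradients. Through this average, the curvature of $F$ compensates for the nonconvexity of $G$, and Hardy's inequality determines the resulting rate. Three matters are not settled here.

**The initial phase.** For constant $\beta$, estimate (4.10) holds from an index $n=O((1+\|Q\|/\sigma)/\beta)$ on, and its exponential factor is bounded in terms of $\beta$ alone. The error may grow before that index. We have not bounded $V_n$ in terms of the initial data, so the constants in Theorem 4.1 can be large.

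**Strongly convex parameter rules.** We have treated the rule with $\gamma_G=\rho_{F^*}=0$. The tolerance of the $O(1/N^2)$ rule with $\rho_{F^*}>0$ to nonconvexity of $G$ remains open.

**The nonconvex case.** For general $K$, Theorem 5.1 assumes that $\{\eta^i\}$ is bounded as well as $\{x^i\}$. We do not know whether this assumption can be removed.

## Appendix A. Proof of Theorem 4.2

The substitution $(x,\zeta,\tau)\mapsto(Kx,K\zeta,\tau K^2)$ reduces the problem to $K=1$, $\tau<1$ and $\tau\sigma<1$. Every step is then a well-defined linear map of $\mathbb R^4$, and $M$ is positive definite. Each step is also invertible: from $(u^+,z^+)$ we recover $u$ because $\lambda_i<1$, and we recover $z$ from (2.3). It is thus enough to find an exceptional hyperplane among the states at some index $n$.

Here $Q=1$, $F_0=0$, $\nu=\sqrt\kappa$, $g=-\kappa x$ and $v=y$. Theorem 4.1 applies with $q=2(1-\nu)/\beta\le1$. We diagonalize the iteration up to summable errors, in the manner of the discrete Levinson theorem [4]. All implied constants below are independent of $n$.

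Put $\tilde y^i=y^i+\delta_i\chi^i$. By (2.3), $\Delta\chi=\kappa x^+-\eta^+$, so
$$
\Delta\tilde y=\delta_i(\kappa x^+-y^+)-\beta\delta_i\delta_{i+1}(\eta^+-y^++\chi^+).
$$
By (4.3), $|y^+|+\|z^+\|=O(\sqrt{V_{i+1}/\delta_i})$. With $\rho_i=\delta_i^{3/2}\sqrt{V_{i+1}}$, the last identity and (2.5) become
$$
\Delta m=\delta_i(\tilde y^+-m^+)+O(\rho_i),\qquad \Delta\tilde y=\delta_i(\nu^2m^+-\tilde y^+)+O(\rho_i).
$$
Hence $d_\pm^i:=\tilde y^i\pm\nu m^i$ satisfy
$$
\big(1+(1\mp\nu)\delta_i\big)d_\pm^{i+1}=d_\pm^i+O(\rho_i).\tag{A.1}
$$

Let $\pi_i=\prod_{j=n}^{i-1}(1+(1-\nu)\delta_j)$. Since
$$
\ln(1+(1-\nu)\delta_j)=\tfrac q2\ln(\delta_j/\delta_{j+1})+O(\delta_j^2),
$$
we have $\pi_i=\Theta((\delta_n/\delta_i)^{q/2})$. By (4.10), $\pi_i\rho_i=O(\delta_i^{3/2}\sqrt{V_n})$. It follows from (A.1) that $\pi_id_+^i$ converges to a limit $L$. This limit is a linear function of $(u^n,z^n)$, and
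$$
|L-d_+^n|\le C\sqrt{V_n}\sum_{i\ge n}\delta_i^{3/2}.
$$
For the state $y^n=1$, $x^n=\zeta^n=\eta^n=0$, we have $d_+^n=1$ and $V_n\le1$. So $L$ is a nonzero functional if $n$ is large. Fix such an $n$.

For the other component, (A.1) gives
$$
\frac{1+(1+\nu)\delta_i}{1+(1-\nu)\delta_i}\,\pi_{i+1}d_-^{i+1}=\pi_id_-^i+O\big(\delta_i^{3/2}\sqrt{V_n}\big).
$$
Since $\sum\delta_i=\infty$ and the errors are summable, $\pi_id_-^i\to0$. By (4.4) and (4.10), also $\pi_ie^i\to0$. Therefore
$$
\pi_ix^i=\pi_i\Big(\frac{d_+^i-d_-^i}{2\nu}+e^i\Big)\longrightarrow\frac L{2\nu}.
$$
Outside the hyperplane $L=0$, we conclude that $\mathcal P(x^N)=\frac{1-\kappa}2(x^N)^2=\Theta(N^{-q})$. ∎

## Appendix B. Proof of Lemma 5.1

Write $\delta=\delta_i\le1$ and $s^i=\zeta^i-x^i$, so that $\Delta x=\delta s^+$.

*Proof of (5.2).* Since $\beta_i=1$, (2.6) shows that $r^i/\delta_i$ is a constant vector $\bar r$. Hence
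$$
b^i=\delta_i(\xi^i+\bar r),\qquad\Delta b=\delta(\Delta\xi-b^+).\tag{B.1}
$$
Because $z^i=k^i+(x^i,0)$, we have $\|\xi^i\|\le C(\|k^i\|_M+\|x^i\|)$. This gives the bound on $b^i$.

By (2.4), Fenchel's identity and Jensen's inequality,
$$
\langle\Delta w,y^+\rangle=\delta\big[F(v^+)-F(w^+)\big]+\delta D_{i+1}\ge F(w^+)-F(w)+\delta D_{i+1}.
$$
Thus $J_{i+1}\ge\delta D_{i+1}$. The convexity of $F_0$ gives
$$
D_{i+1}=F(w^+)-F(v^+)-\langle y^+,w^+-v^+\rangle\ge\tfrac12\|v^+-w^+\|_Q^2,
$$
which completes (5.2).

*Proof of (5.3).* Take the inner product of (2.3) with $\delta k^+$. Using $\Delta z=\Delta k+\delta(s^+,0)$ and $\delta(v^+-Kx^+)=\Delta w-\delta b^+$, we find
$$
\delta\langle\Delta k,k^+\rangle_M+\frac{\delta^2}\tau\|s^+\|^2+\langle g^+,\Delta x\rangle+\langle\Delta w,\eta^+\rangle=\delta\langle\delta Ks^++b^+,\eta^+\rangle.\tag{B.2}
$$
We estimate the terms on the left. By (1.2) and $K\Delta x=\Delta w+\Delta b$,
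$$
\langle g^+,\Delta x\rangle\ge G(x^+)-G(x)-\kappa\|\Delta w\|_Q^2-\kappa\|\Delta b\|_Q^2 .
$$
Since $\eta^+=y^++\Delta y/\delta_{i+1}$ and $\Delta w=\delta_{i+1}(v^+-w)$,
$$
\begin{aligned}
\langle\Delta w,\eta^+\rangle&=\langle\Delta w,y^+\rangle+\langle v^+-w,\Delta y\rangle\\
&\ge2\langle\Delta w,y^+\rangle+\Delta\big[F^*(y)-\langle w,y\rangle\big]=2J_{i+1}+\Delta\big[F(w)+D\big].
\end{aligned}
$$
From $\delta-\delta_{i+1}=\delta\delta_{i+1}\ge\delta^2/2$ we obtain
$$
\delta\langle\Delta k,k^+\rangle_M=\Delta\Big[\frac{\delta_i}2\|k^i\|_M^2\Big]+\frac{\delta\delta_{i+1}}2\|k^+\|_M^2+\frac\delta2\|\Delta k\|_M^2
$$
and
$$
\Delta\big[\delta_i\|x^i\|^2\big]\le-\delta\delta_{i+1}\|x^+\|^2+2\delta^2\langle x^+,s^+\rangle\le-\frac{\delta\delta_{i+1}}2\|x^+\|^2+4\delta^2\|s^+\|^2 .
$$
Insert the first three estimates into (B.2), and add $1/(16\tau)$ times the fourth. This gives
$$
\Delta W+2J_{i+1}+\frac\delta2S_{i+1}+\frac\delta2\|\Delta k\|_M^2+\frac{3\delta^2}{4\tau}\|s^+\|^2\le E,\tag{B.3}
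$$
where
$$
E=\delta\langle\delta Ks^++b^+,\eta^+\rangle+\kappa\|\Delta w\|_Q^2+\kappa\|\Delta b\|_Q^2 .
$$

To bound $E$, put $B=1+\|\Delta k\|_M+\delta\|s^+\|$. We have
$$
\|M\Delta z\|\le C(\|\Delta k\|_M+\|\Delta x\|)\le CB.\tag{B.4}
$$
Then (5.1) and (B.1) give
$$
\|\eta^+\|\le CB,\qquad\|b^+\|\le C\delta(B+\|s^+\|+\|x^+\|),\qquad\|\Delta b\|\le C\delta(B+\delta\|x^+\|).
$$
Also $\|\Delta w\|_Q^2\le2\delta J_{i+1}$ by (5.2). For every $\epsilon>0$, Young's inequality therefore yields
$$
E\le2\kappa\delta J_{i+1}+(\epsilon\delta^2+C_\epsilon\delta^4)\big(\|s^+\|^2+\|x^+\|^2\big)+C_\epsilon\delta^2\big(1+\|\Delta k\|_M^2\big).
$$
Note that $\delta S_{i+1}\ge\delta^2\|x^+\|^2/(32\tau)$. Fix $\epsilon=1/(256\tau)$. For all large $i$, (B.3) then implies
$$
\Delta W+J_{i+1}+\frac\delta4S_{i+1}+\frac\delta4\|\Delta k\|_M^2+\frac1{4\tau}\|\Delta x\|^2\le C\delta^2 .
$$
Together with (B.4), this proves (5.3). ∎
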